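\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\algname}[1]{{\small\sffamily #1}}

\title{\bfseries A Short Proof of Linear Convergence for\\
Adaptive Short-Step BroxGD under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

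\begin{document}
\maketitle

\begin{abstract}
The adaptive short-step variant of Broximal Gradient Descent
(\algname{BroxGD}), introduced by \citet{KR}, minimizes a smooth convex
function over a closed convex set by solving linear subproblems in balls of
shrinking radius $t_k$. Their main theorem bounds its oracle complexity under
quadratic growth. We prove that theorem without classifying the steps and
without counting radius halvings. Let $L$ be the smoothness constant,
$\alpha\le L$ the growth constant, $\Delta_k$ the objective error, and
$s_k=\sqrt{2\Delta_k/\alpha}$. We show that, after an explicit number $N$ of
updates, the potential
\[
 W_k=s_k^2+\max\{s_k,t_k\}^2
\]
contracts by the factor $1-\alpha/(4L)$ at every update, and that
$\Delta_{N+n}\le(1-\alpha/(4L))^n\Delta_0$. This implies the original bound
with its constants, and replaces its halving term by one that is independent
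of the target accuracy.
\end{abstract}

\section{Introduction}
This note concerns the constrained problem
\[
 \min_{x\in\X}f(x),
\]
with a closed convex set $\X\subseteq\R^d$ and a smooth convex objective $f$
of quadratic growth. Broximal Gradient Descent (\algname{BroxGD}) approaches
it by minimizing the linearization of $f$ over the part of $\X$ that lies in a
ball around the current iterate \citep{RGL}. \citet{KR} combined this oracle
with a short step and a computable radius rule. Their Theorem~3.1 gives an
explicit bound of order $(L/\alpha)\log(1/\varepsilon)$ on the number of
oracle calls, from any initial radius.

Their proof distinguishes three types of step and three ranges of the radius.
It first establishes a lower bound on the radius, then shows that each later
update contracts the error or halves the radius, and finally counts the two
outcomes separately. They also give a shorter Lyapunov argument. That argument
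keeps the case analysis behind the radius bound and has a weaker rate, so it
does not yield the explicit bound of their theorem. This leaves a natural
question:
\begin{quote}
Does one potential give the full complexity bound, with all steps treated
alike?
\end{quote}

\subsection{Contributions}
We show that it does. Apart from four standard one-step facts, which we
reprove, the argument consists of two short lemmas.
\begin{enumerate}
\item \textbf{A potential with the exact contraction factor.} Unless the
radius is too small, every update contracts $W_k$ by the factor
$1-\alpha/(4L)$ (Lemma~\ref{lem:potential}). This replaces both the
contraction-or-halving alternative and the subsequent count.
\item \textbf{A backward argument for small radii.} A radius that is too small
after an update was already too small before it, and has not changed
(Lemma~\ref{lem:small}). This one implication replaces the separate proofs
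that the radius bound is reached and that it is preserved.
\item \textbf{A stronger conclusion.} A large initial radius costs
$\lceil\log_2(t_0/s_0)\rceil$ updates, once (Theorem~\ref{thm:main}). The
corresponding term of the original bound grows like $\log(1/\varepsilon)$.
Corollary~\ref{cor:KR} recovers the original theorem in full.
\end{enumerate}

\subsection{Related work and proof techniques}
Table~\ref{tab:proofs} sets our argument beside the two earlier analyses of
this method that we know of.

\begin{table}[ht]
\centering\small
\caption{Analyses of adaptive short-step BroxGD. Cases are splits by step type
or radius range: six in the proof of Lemma~3.6 of \citet{KR}, and five in that
of their Lemma~3.7.}
\label{tab:proofs}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Argument} & \textbf{Cases} & \textbf{Counts halvings}
 & \textbf{Gives their explicit bound}\\
\midrule
Counting (their Appendices A.1--A.5) & 11 & yes & yes\\
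Lyapunov (their Appendix A.7) & 6 & no & no\\
This note & none & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The short-step method.}
The algorithm, the scale $s_k$, the radius threshold $\alpha s_k/(2L)$, and
the decrease of $s_k$ by $t_k/4$ below that threshold are all due to
\citet{KR}. The closest precursor of $W_k$ is their potential
$\Delta_k+Lt_k^2/2$, which contracts by the factor $1-3\alpha/(16L+4\alpha)$.
From it we take the idea of paying for the squared step length with the
objective decrease. We weight the squared radius by $\alpha$ instead of $L$
and insert a maximum; these changes give the exact factor and the prefactor
$\Delta_0$. Potentials that add a squared radius to the objective are also
common in trust-region theory; see, for example, \citet{BCMS}.

\paragraph{Local linear oracles.}
The subproblem goes back to \citet{FZ}. \citet{GH} obtain a linear rate from a
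relaxed version of it by prescribing radii that bound the distance to the
solution. Our estimate \eqref{eq:first} is their one-step calculation, with
$\max\{s_k,t_k\}$ in the role of the distance bound.

\paragraph{One-step estimates.}
Nothing in Lemma~\ref{lem:basic} is new; compare \citet[Lemmas~3.3--3.5]{KR}
and \citet[Theorem~3.1]{QR}. For full steps, \citet[Theorem~5.3]{QR} use the
fact that the oracle point lies on the boundary of the ball whenever the next
error exceeds $Lt_k^2/2$. The same fact, for the clipped step, drives our
Lemma~\ref{lem:small}.

\section{Algorithm and assumptions}\label{sec:algorithm}
The setting and the method are those of \citet{KR}.

\subsection{Problem and oracle}
Let $\X\subseteq\R^d$ be nonempty, closed, and convex, and let $\B(x,t)$ be
the closed Euclidean ball with center $x$ and radius $t$. The function $f$ is
convex on $\X$ and differentiable on a neighborhood of $\X$, and a constant
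$L>0$ is known such that
\begin{equation}\label{eq:smooth}
 f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2
 \qquad(x,y\in\X).
\end{equation}
The set $\Xs$ of minimizers over $\X$ is nonempty, and $f_\star$ denotes the
minimum value.

\begin{assumption}[Quadratic growth]\label{ass:qg}
For some $\alpha_0>0$, all $x\in\X$ satisfy
$f(x)-f_\star\ge\frac{\alpha_0}{2}\dist(x,\Xs)^2$. We put
$\alpha=\min\{\alpha_0,L\}$.
\end{assumption}

The method starts from any $x_0\in\X$ and $t_0>0$. At iteration $k$, it
evaluates $g_k=\nabla f(x_k)$ and makes one oracle call, which returns an
arbitrary minimizer
\[
 z_k\in\argmin_{z\in\X\cap\B(x_k,t_k)}\inner{g_k}{z}.
\]
One exists because the set is compact and contains $x_k$. Write
\[
 D_k=\|z_k-x_k\|\le t_k,\qquad G_k=\inner{g_k}{x_k-z_k}\ge0.
\]

\subsection{Choosing the step and updating the radius}
The method stops if $G_k=0$. Otherwise $D_k>0$, and it performs the update
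\begin{equation}\label{eq:update}
 \eta_k=\min\left\{1,\frac{G_k}{LD_k^2}\right\},\qquad
 x_{k+1}=x_k+\eta_k(z_k-x_k),\qquad
 t_{k+1}=\max\left\{\ell_k,\frac{t_k}{2}\right\},
\end{equation}
where $\ell_k=\eta_kD_k$ is the step length. Hence $x_{k+1}\in\X$ and
$t_k/2\le t_{k+1}\le t_k$. If the method stops, we regard all later iterates
as equal to the last one.

\section{Convergence under quadratic growth}
The analysis uses the quantities
\[
 \Delta_k=f(x_k)-f_\star,\qquad s_k=\sqrt{\frac{2\Delta_k}{\alpha}},\qquad
 m_k=\max\{s_k,t_k\},\qquad c=\frac{\alpha}{2L},\qquad q=1-\frac c2.
\]
Thus $\Delta_k=Lcs_k^2$, $0<c\le1/2$, and $3/4\le q<1$.
Assumption~\ref{ass:qg} gives $\dist(x_k,\Xs)\le s_k$. We write
$\pos{v}=\max\{v,0\}$. The results come first, followed by the three lemmas on
which they rest. The proofs are completed in Appendix~\ref{app:proofs}.

\begin{theorem}[Geometric decay after a fixed delay]\label{thm:main}
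In the setting of Section~\ref{sec:algorithm}, the method stops at $x_k$ if
and only if $x_k$ is optimal. If $\Delta_0>0$ and
\begin{equation}\label{eq:N}
 N=\left\lceil\max\left\{0,\
 \frac4{t_0}\left(s_0-\frac{2Lt_0}{\alpha}\right),\
 \log_2\frac{t_0}{s_0}\right\}\right\rceil,
\end{equation}
then
\begin{equation}\label{eq:rate}
 \Delta_{N+n}\le\left(1-\frac{\alpha}{4L}\right)^n\Delta_0
 \qquad\text{for all }n\ge0.
\end{equation}
\end{theorem}

Up to the delay $N$, this is the estimate that \citet[Appendix~B.3]{KR} derive
for projected gradient descent. It implies their Theorem~3.1, with the
additive constant $3$ lowered to $2$.

\begin{corollary}[Total oracle complexity]\label{cor:KR}
If $x_0$ is optimal, the method stops after at most one oracle call. Otherwise
let $0<\varepsilon<\Delta_0$. The first index $K(\varepsilon)$ with
$\Delta_{K(\varepsilon)}\le\varepsilon$ satisfies
\begin{equation}\label{eq:KR}
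 K(\varepsilon)\le
 \frac4{t_0}\pos{s_0-\frac{2Lt_0}{\alpha}}
 +\frac{4L}{\alpha}\log\frac{\Delta_0}{\varepsilon}
 +\pos{\log_2\frac{t_0\sqrt\alpha}{\sqrt{2\varepsilon}}}+2.
\end{equation}
For a fixed problem and initialization,
$K(\varepsilon)=O((L/\alpha)\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.
Every update costs one oracle call, and recognizing an optimal iterate costs
one more.
\end{corollary}
\begin{proof}
By \eqref{eq:rate},
\begin{equation}\label{eq:count}
 K(\varepsilon)\le
 N+\left\lceil\frac{\log(\Delta_0/\varepsilon)}{-\log q}\right\rceil.
\end{equation}
We have $-\log q\ge\alpha/(4L)$, which gives the asymptotic order. Also
$s_0>\sqrt{2\varepsilon/\alpha}$, because $\varepsilon<\Delta_0$. To obtain
\eqref{eq:KR}, bound the maximum in \eqref{eq:N} by the sum of the positive
parts of its entries, and each of the two ceilings by its argument plus one.
The statements about oracle calls follow from the stopping criterion in
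Theorem~\ref{thm:main}.
\end{proof}
If the ceilings are kept, \eqref{eq:count} also implies the sharper count~(35)
of \citet{KR}.

\subsection{Descent and local comparison}
The first lemma records all that we use about the oracle and the objective.

\begin{lemma}[One-step facts]\label{lem:basic}
Every oracle call satisfies
\begin{gather}
 G_k\ge\frac{t_k}{m_k}\Delta_k,\label{eq:compare}\\
 G_k<\Delta_k\quad\Longrightarrow\quad D_k=t_k.\label{eq:boundary}
\end{gather}
Every update satisfies
\begin{gather}
 \Delta_{k+1}\le\Delta_k-\eta G_k+\frac L2\eta^2t_k^2
 \qquad\text{for all }\eta\in[0,1],\label{eq:model}\\
 s_{k+1}^2+\ell_k^2\le s_k^2.\label{eq:descent}
\end{gather}
\end{lemma}
In particular, $s_k$ is nonincreasing. Since $\eta$ in \eqref{eq:model} is
ours to choose, we never have to ask whether the actual step was clipped.

\subsection{Radius control}
Call the radius $t_k$ \emph{too small} if $t_k<cs_k$. This property propagates
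backward in time, and it forces steady progress for as long as it holds.

\begin{lemma}[A small radius has not changed]\label{lem:small}
If an update ends with $t_{k+1}<cs_{k+1}$, then
\[
 t_k<cs_k,\qquad t_{k+1}=t_k,\qquad s_{k+1}\le s_k-\frac{t_k}{4}.
\]
\end{lemma}

Every radius that is not too small, however large, gives the same contraction.

\begin{lemma}[Contraction of the potential]\label{lem:potential}
Let $W_k=s_k^2+m_k^2$. If an update starts with $t_k\ge cs_k$, then
$W_{k+1}\le qW_k$.
\end{lemma}

The delay $N$ is chosen so that $cs_N\le t_N\le s_0$. The lower bound starts
the contraction, and the upper bound gives $W_N\le2s_0^2$. Since
$W_k\ge2s_k^2$, no constant is lost in returning from the potential to the
objective error.

\section{Conclusion}
The complexity bound for adaptive short-step \algname{BroxGD} follows from two
choices of $\eta$ in the model inequality \eqref{eq:model}. The choice
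$\eta=1$ shows that the radius can be too small only during an initial period.
The choice $\eta=cm_k/t_k$ contracts one potential from then on. In
particular, radius halvings after the first $N$ updates add nothing to the
bound. Like the original result, ours counts exact oracle calls and says
nothing about the cost of implementing them.

\begin{thebibliography}{9}
\bibitem[Blanchet et~al.(2019)]{BCMS}
J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via
supermartingales.
\emph{INFORMS Journal on Optimization}, 1(2):92--119, 2019.

\bibitem[Ferris and Zavriev(1996)]{FZ}
M.~C. Ferris and S.~K. Zavriev.
The linear convergence of a successive linear programming algorithm.
Mathematical Programming Technical Report 96-12, University of
Wisconsin--Madison, 1996.

\bibitem[Garber and Hazan(2016)]{GH}
D.~Garber and E.~Hazan.
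A linearly convergent variant of the conditional gradient algorithm under
strong convexity, with applications to online and stochastic optimization.
\emph{SIAM Journal on Optimization}, 26(3):1493--1528, 2016.

\bibitem[Kolzenburg and Richt\'arik(2026)]{KR}
J.~N. Kolzenburg and P.~Richt\'arik.
An adaptive short-step variant of BroxGD with linear convergence under
quadratic growth. arXiv:2611.11354, 2026.

\bibitem[Qian and Richt\'arik(2026)]{QR}
X.~Qian and P.~Richt\'arik.
Broximal gradient descent: A generalization beyond the constraints.
arXiv:2611.39762, 2026.

\bibitem[Richt\'arik et~al.(2026)]{RGL}
P.~Richt\'arik, K.~Gruntkowska, and H.~Li.
Broximal gradient descent: A projection-free sister of projected gradient
descent. arXiv:2605.08850, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{One-step facts}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
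Let $x_\star$ be a minimizer nearest to $x_k$. Then $\|x_\star-x_k\|\le m_k$,
and convexity gives $\inner{g_k}{x_k-x_\star}\ge\Delta_k$. Comparing $z_k$
with the point $x_k+(t_k/m_k)(x_\star-x_k)\in\X\cap\B(x_k,t_k)$ proves
\eqref{eq:compare}.

If $G_k<\Delta_k$, then $\inner{g_k}{x_\star}<\inner{g_k}{z_k}$. All points of
the segment $(z_k,x_\star]\subseteq\X$ then have a smaller linear value than
$z_k$, so they lie outside the ball. Letting them tend to $z_k$ proves
\eqref{eq:boundary}.

The coefficient $\eta_k$ minimizes
$\varphi(\eta)=\Delta_k-\eta G_k+\frac L2\eta^2D_k^2$ over $[0,1]$, and
$\Delta_{k+1}\le\varphi(\eta_k)$ by \eqref{eq:smooth}. As $D_k\le t_k$, this
proves \eqref{eq:model}. Finally, $G_k\ge L\eta_kD_k^2$ gives
$\varphi(\eta_k)\le\Delta_k-\frac L2\ell_k^2$. Multiplying by $2/\alpha$ and
using $L\ge\alpha$ proves \eqref{eq:descent}.
\end{proof}

\subsection{Small radii}
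\begin{proof}[Proof of Lemma~\ref{lem:small}]
We have $t_k\le2t_{k+1}<2cs_{k+1}\le s_k$. Thus $m_k=s_k$, and
\eqref{eq:compare} reads $G_k\ge Lcs_kt_k$. Using $2c\le1$ and then
\eqref{eq:model} with $\eta=1$, we get
\begin{equation}\label{eq:unit}
 \frac L2t_k^2<2Lc^2s_{k+1}^2\le\Delta_{k+1}\le\Delta_k-G_k+\frac L2t_k^2.
\end{equation}
Hence $G_k<\Delta_k$, so $D_k=t_k$ by \eqref{eq:boundary}. Consequently,
\[
 \min\{t_k,cs_k\}\le\min\left\{t_k,\frac{G_k}{Lt_k}\right\}
 \overset{\eqref{eq:update}}{=}\ell_k\le t_{k+1}<cs_{k+1}\le cs_k.
\]
This forces $t_k<cs_k$ and $t_k\le t_{k+1}$, so $t_{k+1}=t_k$. Dividing the
last inequality of \eqref{eq:unit} by $Lc$ now gives
\[
 s_{k+1}^2\le s_k^2-s_kt_k+\frac{t_k^2}{2c}
 \le s_k^2-\frac{s_kt_k}{2}\le\left(s_k-\frac{t_k}{4}\right)^2.
\]
Since $t_k<s_k$, taking square roots finishes the proof.
\end{proof}

\subsection{Contraction of the potential}
\begin{proof}[Proof of Lemma~\ref{lem:potential}]
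The number $\eta=cm_k/t_k=\max\{cs_k/t_k,\,c\}$ lies in $[0,1]$. With this
choice, \eqref{eq:model} and \eqref{eq:compare} give
$\Delta_{k+1}\le(1-c)\Delta_k+\frac L2c^2m_k^2$, that is,
\begin{equation}\label{eq:first}
 2s_{k+1}^2\le(2-2c)s_k^2+cm_k^2.
\end{equation}
The radius rule gives
\begin{equation}\label{eq:second}
 s_{k+1}^2+t_{k+1}^2
 \overset{\eqref{eq:update}}{\le}s_{k+1}^2+\ell_k^2+\frac14t_k^2
 \overset{\eqref{eq:descent}}{\le}s_k^2+\frac14m_k^2.
\end{equation}
Because $s_k\le m_k$, we have $as_k^2+bm_k^2\le\frac{a+b}{2}W_k$ whenever
$a\ge b$. The right-hand sides of \eqref{eq:first} and \eqref{eq:second} are
therefore at most $(1-\frac c2)W_k=qW_k$ and $\frac58W_k\le qW_k$,
respectively. The larger of the two left-hand sides is $W_{k+1}$.
\end{proof}

\subsection{The geometric bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G_k=0$, then $\Delta_k=0$ by \eqref{eq:compare}. If $G_k>0$, then
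$s_k\ge\ell_k>0$ by \eqref{eq:descent}. This proves the stopping criterion.
For \eqref{eq:rate}, we may assume that the method performs $N+n$ updates,
since otherwise $\Delta_{N+n}=0$.

Suppose that $t_k<cs_k$. Applying Lemma~\ref{lem:small} to the updates
$k-1,\dots,0$ in turn shows that $t_k=\dots=t_0$ and
\[
 \frac{t_0}{c}<s_k\le s_0-\frac{kt_0}{4}.
\]
By \eqref{eq:N}, this implies $k<N$. Hence Lemma~\ref{lem:potential} applies
to every update with $k\ge N$.

Next, $\ell_k\le s_k\le s_0$ by \eqref{eq:descent}, so the radius rule gives
$t_N\le\max\{s_0,2^{-N}t_0\}=s_0$. Thus $W_N\le2s_0^2$, and
\[
 2s_{N+n}^2\le W_{N+n}\le q^nW_N\le2q^ns_0^2.
\]
Multiplying by $\alpha/4$ gives \eqref{eq:rate}.
\end{proof}

\end{document}
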